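# Sharp stability thresholds for exact LP and SDP relaxations of K-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Xia modelled minimum sum-of-squares clustering (MSSC) of $n$ points in $\mathbf R^d$ as a 0-1 semidefinite program, and observed that a linear relaxation often solves it exactly. We determine, for fixed $k$, how much stability forces such exactness. Call a partition into $k$ clusters $\gamma$-stable if it remains optimal when each point is augmented by $\sqrt\gamma$ times its residual. This is weaker than Bilu–Linial stability of the squared distances, and it allows points arbitrarily close to the cluster boundaries.

For arbitrary cluster sizes, we prove that the LP with star inequalities of order $k$ has a $\gamma$-stable partition as its unique solution once $\gamma\ge250k^2\sqrt d$. For $k=2$ this LP is that of Peng and Xia. With the semidefinite constraint added, $\gamma\ge4000k^2\log_2(2d)$ suffices. For fixed $k$, both $\sqrt d$ and $\log d$ are optimal for the respective relaxations. No amount of stability suffices for the standard SDP, even with all star inequalities of order less than $k$.

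## 1 Introduction

Given points $\mathbf s_1,\dots,\mathbf s_n\in\mathbf R^d$, MSSC asks for a partition $\mathcal S=(S_1,\dots,S_k)$ of the indices into nonempty clusters that minimizes
$$f(\mathcal S)=\sum_{a=1}^k\mathrm{cost}(S_a).$$
Here $\mathrm{cost}(T)$ is the sum of squared distances from the points of $T$ to their centroid. Throughout, $2\le k<n$ and at least $k$ of the points are distinct. The problem is NP-hard already for $k=2$ [1].

Peng and Xia [18] represent $\mathcal S$ by the matrix $Z(\mathcal S)$ with entries $1/|S_a|$ on $S_a\times S_a$ and zero elsewhere. The objective becomes the linear function
$$f(Z)=\tfrac12\sum_{i,j}z_{ij}\|\mathbf s_i-\mathbf s_j\|^2.$$
With $e$ the all-one vector, every such matrix satisfies
$$Z=Z^T,\qquad Z\ge0,\qquad Ze=e,\qquad \mathrm{Tr}(Z)=k.\tag{1}$$
Adding $Z\succeq0$ gives the *standard SDP* [17, 18]. Partition matrices also satisfy the inequalities of De Rosa and Khajavirad [8], which we call *star inequalities*:
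$$\sum_{p=1}^r z_{ij_p}\le z_{ii}+\sum_{p<q}z_{j_pj_q}.\tag{2}$$
We call $i$ the center, the $j_p$ the leaves, and $r$ the order.

Let $\mathrm{LP}_t$ minimize $f(Z)$ subject to (1) and (2) for $1\le r\le t$, and let $\mathrm{SDP}_t$ add $Z\succeq0$. Then $\mathrm{LP}_2$ is the metric relaxation of [18]. We allow repeated indices in (2). These cases follow from the others and $Z\ge0$: a leaf equal to $i$ makes (2) trivial, and repeating a leaf $j$ adds $z_{ij}\le z_{jj}$ to the left and at least $z_{jj}$ to the right.

A relaxation is *tight* if its value is the MSSC optimum. Peng and Xia found $\mathrm{LP}_2$ tight on two of their three data sets. De Rosa, Khajavirad and Wang [9] found it tight in all their two-cluster tests on fifteen real data sets, while the standard SDP rarely was.

The usual explanations are proximity conditions in the spirit of Kumar and Kannan [11]. For the standard SDP, these keep every point a definite distance from the bisectors between centroids [3, 10, 13]. On Gaussian mixtures, the resulting guarantees need a separation that grows with $n$ [7, 13]. For $\mathrm{LP}_2$, proximity conditions are known when $k=2$ [8, 9], and [9] leaves $k>2$ for future work. Bandeira [4] asked for conditions of a different kind, based on stability of the optimum.

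We use the following notion. Let $\mathbf c_a$ be the centroid of $S_a$. For $i\in S_a$ let $\mathbf y_i=\mathbf s_i-\mathbf c_a$ be its residual, and write $\mathbf y(T)=\sum_{i\in T}\mathbf y_i$. For $\gamma\ge0$, we say that $\mathcal S$ is **$\gamma$-stable** if every partition $\mathcal T$ into $k$ clusters satisfies
$$f(\mathcal T)-f(\mathcal S)\ \ge\ \gamma\sum_{T\in\mathcal T}\frac{\|\mathbf y(T)\|^2}{|T|}.\tag{3}$$
The sum is the part of the residual variance that $\mathcal T$ explains. Equivalently, $\mathcal S$ is optimal for the points $(\mathbf s_i,\sqrt\gamma\,\mathbf y_i)$. Thus $0$-stability is optimality, and $\gamma$-stability asks that optimality survive one specific perturbation.

Our results are summarized below. Here $c>0$ is an absolute constant, and the first two lower bounds require $d\ge d_0(k)$.

| Relaxation | $Z(\mathcal S)$ is the unique solution if | Not tight on some instance with |
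|---|---|---|
| $\mathrm{LP}_k$ | $\gamma\ge250k^2\sqrt d$ | $\gamma=c\sqrt d/k$ |
| $\mathrm{SDP}_k$ | $\gamma\ge4000k^2\log_2(2d)$ | $\gamma=c(\log d)/k$ |
| standard SDP, or $\mathrm{SDP}_t$ with $t<k$ | no $\gamma$ suffices | any given $\gamma$, and $d=2$ |

The positive results involve no distribution, no balance condition and no dependence on $n$. The logarithmic upper bound also holds for an SDP of size $O(n^3)$, whatever $k$ is. We have not optimized the constants or the dependence on $k$.

Section 2 proves exactness and Section 3 constructs the matching examples. Section 4 compares stability with other conditions, and Section 5 lists open questions.

## 2 Exactness on Stable Instances

In this section we split the objective into a nonnegative term and a noise term, and show that the first controls the second.

We need only a weakened form of (2). Call $Z$ *admissible* if it is feasible for $\mathrm{LP}_2$ and
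$$\sum_{p=1}^r z_{ij_p}\le z_{ii}+2\sum_{p<q}z_{j_pj_q}\qquad(r\le k).\tag{4}$$
Feasible solutions of $\mathrm{LP}_k$ are admissible.

A lifting in the style of Lovász and Schrijver [14] enforces (4) compactly. Let $\mathrm{SDP}_*$ be $\mathrm{SDP}_2$ with additional $n\times n$ matrices $Z^1,\dots,Z^n$ satisfying
$$Z^i\succeq0,\qquad Z^i_{jj}=Z^i_{ij}=z_{ij},\qquad Z^i_{jl}\le z_{jl}\qquad\text{for all }i,j,l.$$
This is a relaxation, since for a partition we may take $Z^i$ to be the block containing $i$, padded with zeros. Evaluating the quadratic form $Z^i$ at $e_i-\sum_pe_{j_p}$, where the $e_j$ are coordinate vectors, gives (4).

### 2.1 Consequences of stability

Fix $\mathcal S$. For $a\ne b$ and $i\in S_a$ put
$$n_a=|S_a|,\qquad n_{ab}=\min(n_a,n_b),\qquad \Delta_{ab}=\|\mathbf c_a-\mathbf c_b\|,$$
$$M_{ib}=\|\mathbf s_i-\mathbf c_b\|^2-\|\mathbf y_i\|^2=\Delta_{ab}^2-2\langle\mathbf y_i,\mathbf c_b-\mathbf c_a\rangle.$$
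We call $M_{ib}$ a *margin*. Let
$$N_i=\{a\}\cup\{b\ne a:M_{ib}<\Delta_{ab}^2/2\}.$$
The point $i$ is a *core point* if $N_i=\{a\}$, and a *boundary point* otherwise. Let $C_a$ be the set of core points of $S_a$, and let $h_b$ count the boundary points $i$ with $b\in N_i$. Define *prices*
$$\lambda=\tfrac12\min_{a\ne b}n_{ab}\Delta_{ab}^2,\qquad \omega_i=\min\Big\{\lambda,\ \min_{b\ne a}n_{ab}M_{ib}\Big\},$$
and write $\omega(A)=\sum_{i\in A}\omega_i$. Core points have price $\lambda$.

We call $\mathcal S$ **$\Gamma$-regular** if:

- **R.1** all margins are positive;
- **R.2** $h_b\le n_b/8$ for every $b$;
- **R.3** $\|\mathbf y(A)\|^2\le\omega(A)/\Gamma$ for every subset $A$ of a cluster.

**Lemma 2.1** *If $\mathcal S$ is $\gamma$-stable with $\gamma\ge128k+8$, then it is $\gamma/(2k)$-regular.*

**Proof:** The centroids are distinct. Otherwise we could merge two clusters at no cost and then split a cluster containing two distinct points, contradicting optimality.

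Let $A$ be a nonempty proper subset of $S_a$. Moving $A$ to $S_b$ raises the cost by at most $\sum_{i\in A}M_{ib}$. One of the two modified clusters has at most $n_{ab}+|A|$ points, so (3) gives
$$\gamma\|\mathbf y(A)\|^2\le(n_{ab}+|A|)\sum_{i\in A}M_{ib}.\tag{5}$$
Alternatively, merge the pair of clusters that defines $\lambda$, at cost at most $2\lambda$, and then make $A$ a cluster of its own. This gives
$$\gamma\|\mathbf y(A)\|^2\le2\lambda|A|.\tag{6}$$
Both inequalities also hold for $A=S_a$, since $\mathbf y(S_a)=0$ and $\sum_{i\in S_a}M_{ib}=n_a\Delta_{ab}^2$.

If $M_{ib}\le0$, then (5) with $A=\{i\}$ gives $\mathbf y_i=0$. But then $M_{ib}=\Delta_{ab}^2>0$. This proves R.1.

Let $H_{ab}=\{i\in S_a:b\in N_i\}$. Each residual in this set has component greater than $\Delta_{ab}/4$ in the direction of $\mathbf c_b-\mathbf c_a$. Hence (5) yields $\gamma|H_{ab}|\le8(n_{ab}+|H_{ab}|)$, so $|H_{ab}|\le n_{ab}/(16k)$. Since $h_b\le\sum_{a\ne b}(|H_{ab}|+|H_{ba}|)$, R.2 follows.

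Finally, split $A\subseteq S_a$ into at most $k$ parts. One consists of the points with $\omega_i=\lambda$. The others are indexed by $b\ne a$, and contain points with $\omega_i=n_{ab}M_{ib}<\lambda$. The part indexed by $b$ lies in $H_{ab}$, so it has at most $n_{ab}$ points. By (6) or (5), each part $A'$ satisfies $\|\mathbf y(A')\|^2\le2\omega(A')/\gamma$. The Cauchy–Schwarz inequality gives R.3. ∎

### 2.2 A decomposition of the objective

For $a\ne b$, let $R_{ab}$ be the reflection in the hyperplane through the origin orthogonal to $\mathbf c_b-\mathbf c_a$. Let $R_{aa}=I$. For $i\in S_a$ and $j\in S_b$ define
$$E_{ij}=\langle\mathbf y_i,R_{ab}\mathbf y_j\rangle,\qquad P_{ij}=\begin{cases}M_{ib}M_{ja}/(2\Delta_{ab}^2)&a\ne b,\\0&a=b.\end{cases}$$
Rank-one blocks like those of $P$ also occur in the dual certificates of [3, 10].

For $a\ne b$, let $p$ and $q$ be the components of $\mathbf y_i$ and $\mathbf y_j$ in the direction of $\mathbf c_b-\mathbf c_a$. Then $2P_{ij}=(\Delta_{ab}-2p)(\Delta_{ab}+2q)$ and $E_{ij}=\langle\mathbf y_i,\mathbf y_j\rangle-2pq$. Expanding the square therefore gives, for all $i,j$,
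$$\|\mathbf s_i-\mathbf s_j\|^2=\|\mathbf y_i\|^2+\|\mathbf y_j\|^2+2P_{ij}-2E_{ij}.$$
Consequently every $Z$ satisfying (1) obeys
$$f(Z)-f(\mathcal S)=\langle P,Z\rangle-\langle E,Z\rangle.\tag{7}$$

The constraints of $\mathrm{LP}_2$ make $\rho_{ij}=z_{ii}+z_{jj}-2z_{ij}$ a semimetric. We measure the displacement of $i\in S_a$ from its cluster by
$$\delta_i=\frac1{|C_a|}\sum_{p\in C_a}\rho_{ip},\qquad\text{and put}\qquad V=\sum_i\omega_i\delta_i.$$
The next lemma is the main step. It shows that the mass of $Z$ between clusters pays for all displacement within clusters, however small the margins are.

**Lemma 2.2** *If R.1 and R.2 hold and $Z$ is admissible, then $V\le40\langle P,Z\rangle$.*

**Proof:** Put
$$\kappa_i=\omega_i/\lambda\in(0,1],\qquad K_b=\sum_{j\in S_b}\kappa_j,\qquad \sigma_b=\sum_{j\in S_b}\kappa_j\delta_j.$$
By R.2, $\frac78n_b\le|C_b|\le K_b\le n_b$. Define three averages of entries of $Z$:
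$$g_{ib}=\frac1{K_b}\sum_{j\in S_b}\kappa_jz_{ij},\qquad u_{ib}=\frac1{|C_b|}\sum_{j\in C_b}z_{ij},\qquad G_{bc}=\frac1{|C_b|}\sum_{j\in C_b}u_{jc}.$$
The row-sum and trace constraints give
$$\sum_i\Big(z_{ii}-\sum_bg_{ib}\Big)=k-k=0.\tag{8}$$

By (2), $z_{ij}-z_{iq}\le z_{jj}-z_{jq}\le\rho_{jq}$. Averaging over $j\in S_b$ with weights $\kappa_j$, and over $q\in C_b$, gives
$$g_{ib}\le u_{ib}+\sigma_b/K_b.$$
Next, average (4) with one independent uniform leaf in each $C_b$, $b\in N_i$. This gives
$$\sum_{b\in N_i}u_{ib}\le z_{ii}+B_i,\qquad B_i=\sum_{b,c\in N_i,\ b\ne c}G_{bc},$$
where the last sum is over ordered pairs. For a boundary point $i\in S_a$ we conclude that
$$\begin{aligned}
z_{ii}-\sum_{b\in N_i}g_{ib}
&=\kappa_i(z_{ii}-g_{ia})-\kappa_i\sum_{b\in N_i\setminus a}g_{ib}+(1-\kappa_i)\Big(z_{ii}-\sum_{b\in N_i}g_{ib}\Big)\\
&\ge\kappa_i(z_{ii}-g_{ia})-\kappa_i\sum_{b\in N_i\setminus a}u_{ib}-B_i-\sum_{b\in N_i}\frac{\sigma_b}{K_b}.
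\end{aligned}$$
For a core point, the left side equals $\kappa_i(z_{ii}-g_{ia})$.

We sum over $i$. The first terms satisfy
$$\sum_{i\in S_a}\kappa_i(z_{ii}-g_{ia})=\frac1{2K_a}\sum_{i,j\in S_a}\kappa_i\kappa_j\rho_{ij}\ge\frac{|C_a|}{2K_a}\sigma_a\ge\frac7{16}\sigma_a.$$
The term $\sigma_b/K_b$ occurs $h_b$ times, for a total of at most $\sigma_b/7$. Since $\frac7{16}-\frac17>\frac14$ and $V=\lambda\sum_b\sigma_b$, equation (8) yields
$$\frac V4\le\lambda\sum_i\sum_{b\notin N_i}g_{ib}+\sum_a\sum_{i\in S_a}\omega_i\sum_{b\in N_i\setminus a}u_{ib}+\lambda\sum_iB_i.\tag{9}$$

It remains to bound the coefficient of each ordered entry $z_{ij}$, with $i\in S_a$, $j\in S_b$ and $a\ne b$.

- In the first sum $b\notin N_i$, so $P_{ij}\ge M_{ja}/4$. The coefficient is $\omega_j/K_b\le2M_{ja}\le8P_{ij}$.
- In the second sum $b\in N_i$ and $j\in C_b$, so $P_{ij}\ge M_{ib}/4$. The coefficient is $\omega_i/|C_b|\le2M_{ib}\le8P_{ij}$.
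- In the third sum both points are core points, so $P_{ij}\ge\Delta_{ab}^2/8$. The coefficient is at most $\lambda\min(h_a,h_b)/(|C_a||C_b|)\le\Delta_{ab}^2/4\le2P_{ij}$.

The first two cases are exclusive. Hence the right side of (9) is at most $10\langle P,Z\rangle$. ∎

To bound the noise we use Nesterov's theorem [16]: if $B,D\succeq0$ and all $D_{ii}\le1$, then
$$\langle B,D\rangle\le\frac\pi2\max_{\xi\in\{\pm1\}^n}\xi^TB\xi.$$
We apply it on dyadic classes, a familiar device for ratio objectives (compare [5]). The triangle inequalities ensure that only $O(\log d)$ consecutive classes interact appreciably.

**Lemma 2.3** *Let $\mathcal S$ be $\Gamma$-regular and let $Z$ be admissible.*

*(a) $\langle E,Z\rangle\le3k\sqrt d\,V/\Gamma$.*

*(b) If $Z\succeq0$, then $\langle E,Z\rangle\le48k\log_2(2d)\,V/\Gamma$.*

*(c) If $Z=Z(\mathcal T)$, then both $\langle E,Z\rangle$ and $\sum_{T\in\mathcal T}\|\mathbf y(T)\|^2/|T|$ are at most $kV/\Gamma$.*

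**Proof:** For $i\in S_a$ and $j\in S_b$, let $D_{ij}$ be the average, over $p\in C_a$ and $q\in C_b$, of
$$z_{ij}-z_{iq}-z_{pj}+z_{pq}=\tfrac12(\rho_{iq}+\rho_{pj}-\rho_{ij}-\rho_{pq}).$$
Every block of $E$ has zero row and column sums, so $\langle E,Z\rangle=\langle E,D\rangle$. The triangle inequality gives
$$|D_{ij}|\le\min(\delta_i,\delta_j).\tag{10}$$

Let $A\subseteq S_a$. Splitting $A$ by sign and using R.3, we get
$$\Big\|\sum_{i\in A}\xi_i\mathbf y_i\Big\|^2\le2\omega(A)/\Gamma\qquad(\xi_i=\pm1).\tag{11}$$
Thus $\sum_{i\in A}|\langle\mathbf v,\mathbf y_i\rangle|\le\|\mathbf v\|\sqrt{2\omega(A)/\Gamma}$ for every $\mathbf v$. Averaging over a standard Gaussian $\mathbf v$ gives $\sum_{i\in A}\|\mathbf y_i\|\le\sqrt{\pi d\,\omega(A)/\Gamma}$. For $A'\subseteq S_b$, these two estimates combine to give
$$\sum_{i\in A,\,j\in A'}|E_{ij}|\le3\sqrt d\,\sqrt{\omega(A)\omega(A')}/\Gamma.\tag{12}$$

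(a) Let $A_x=\{i:\delta_i>x\}$. By (10), (12) and Cauchy–Schwarz over the $k$ clusters,
$$\langle E,D\rangle\le\int_0^\infty\sum_{i,j\in A_x}|E_{ij}|\,dx\le\frac{3k\sqrt d}\Gamma\int_0^\infty\omega(A_x)\,dx=\frac{3k\sqrt d}\Gamma V.$$

(b) For integers $l$ put
$$A_{al}=\{i\in S_a:2^{l-1}<\delta_i\le2^l\},\qquad x_{al}^2=2^l\omega(A_{al})/\Gamma.$$
Then $\sum x_{al}^2\le2V/\Gamma$. Indices with $\delta_i=0$ contribute nothing, by (10).

We bound the contribution of $A_{al}\times A_{bm}$ to $\langle E,D\rangle$ in two ways. By (10) and (12), it is at most $3\sqrt d\,2^{-|l-m|/2}x_{al}x_{bm}$.

For the second bound, note that $D$ has the form $LZL^T$. Hence $D_{ij}=\langle\mathbf w_i,\mathbf w_j\rangle$ for some vectors $\mathbf w_i$, and the contribution equals
$$\Big\langle\sum_{i\in A_{al}}\mathbf w_i\otimes\mathbf y_i,\ \sum_{j\in A_{bm}}\mathbf w_j\otimes R_{ab}\mathbf y_j\Big\rangle.$$
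Since $D_{ii}\le\delta_i$, Nesterov's theorem and (11) bound the squared norms of these two vectors by $\pi x_{al}^2$ and $\pi x_{bm}^2$. So the contribution is also at most $\pi x_{al}x_{bm}$.

Separating $|r|\le\log_2d$ from the remaining terms, we have
$$\sum_{r\in\mathbf Z}\min\big(\pi,3\sqrt d\,2^{-|r|/2}\big)\le\pi(2\log_2d+1)+\frac6{1-2^{-1/2}}\le24\log_2(2d).$$
Using $2x_{al}x_{bm}\le x_{al}^2+x_{bm}^2$, we obtain $\langle E,D\rangle\le24k\log_2(2d)\sum x_{al}^2$. This proves (b).

(c) By Cauchy–Schwarz, both quantities are at most
$$k\sum_{T\in\mathcal T}\frac1{|T|}\sum_a\|\mathbf y(T\cap S_a)\|^2.$$
Put $\zeta=|T\cap C_a|/|C_a|$. Since $\mathbf y(T\cap S_a)=-\mathbf y(S_a\setminus T)$, R.3 gives
$$\Gamma\|\mathbf y(T\cap S_a)\|^2\le(1-\zeta)\,\omega(T\cap S_a)+\zeta\,\omega(S_a\setminus T)=\sum_{i\in S_a}\frac{\omega_i}{|C_a|}\sum_{p\in C_a}\big(1_T(i)-1_T(p)\big)^2.$$
The claim follows from $\rho_{ip}=\sum_T(1_T(i)-1_T(p))^2/|T|$. ∎

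We can now prove the main result.

**Theorem 2.4** *Let $\mathcal S$ be a $\gamma$-stable partition of points in $\mathbf R^d$ into $k$ clusters.*

*(a) If $\gamma\ge250k^2\sqrt d$, then $Z(\mathcal S)$ is the unique optimal solution of $\mathrm{LP}_k$.*

*(b) If $\gamma\ge4000k^2\log_2(2d)$, then $Z(\mathcal S)$ is the unique optimal $Z$ in both $\mathrm{SDP}_k$ and $\mathrm{SDP}_*$.*

**Proof:** By Lemma 2.1, $\mathcal S$ is $\Gamma$-regular with $\Gamma=\gamma/(2k)$. Every feasible $Z$ is admissible. In either case, Lemmas 2.2 and 2.3 give $\langle E,Z\rangle\le\frac{24}{25}\langle P,Z\rangle$. By (7),
$$f(Z)-f(\mathcal S)\ge\tfrac1{25}\langle P,Z\rangle\ge0.$$
So $Z(\mathcal S)$ is optimal, and every optimal $Z$ has $\langle P,Z\rangle=0$.

By R.1, such a $Z$ vanishes between different clusters. By Lemma 2.2, all $\delta_i$ vanish, so $\rho_{ij}=0$ within each cluster. Since $z_{ij}\le\min(z_{ii},z_{jj})$, each diagonal block is constant. The row sums now give $Z=Z(\mathcal S)$. ∎

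Lemma 2.1 has a converse with no loss in the dimension, which we use to verify the stability of our examples.

**Corollary 2.5** *A $\Gamma$-regular partition with $\Gamma\ge40k$ is $\big(\Gamma/(40k)-1\big)$-stable.*

**Proof:** For $Z=Z(\mathcal T)$, equation (7) and Lemmas 2.2 and 2.3(c) give
$$f(\mathcal T)-f(\mathcal S)\ge\Big(\frac\Gamma{40k}-1\Big)\frac{kV}\Gamma.$$
A second use of Lemma 2.3(c) gives (3). ∎

## 3 Stable Instances with a Gap

In this section we show that neither the dependence on $d$ nor the order $k$ in Theorem 2.4 can be improved for $\mathrm{LP}_k$ and $\mathrm{SDP}_k$. We first derive two necessary conditions for tightness, and then build stable instances that violate them.

### 3.1 Necessary conditions

A *test matrix* on an index set $J$ is a symmetric matrix $Y\ge0$ that satisfies the star inequalities of all orders, and whose diagonal $x$ has $\sum_ix_i\le1$. It is a *semidefinite test matrix* if also $Y\succeq xx^T$.

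**Lemma 3.1** *Suppose that $\mathcal S$ has positive margins and $Z(\mathcal S)$ is optimal for $\mathrm{LP}_t$ or $\mathrm{SDP}_t$.*

*(a) Let $J$ be disjoint from $S_b$, with $|J|\le n_b$. Every test matrix $Y$ on $J$, semidefinite in the case of $\mathrm{SDP}_t$, satisfies*
$$\sum_{i,j\in J}Y_{ij}\langle\mathbf s_i-\mathbf c_b,\mathbf s_j-\mathbf c_b\rangle\le2n_b\sum_{i\in J}x_iM_{ib}.$$

*(b) Let $B$ index $t$ clusters that do not contain the point $i$. Then splitting any cluster in two lowers its cost by at most $2\sum_{b\in B}n_bM_{ib}$.*

**Proof:** Let $\mathcal K$ be the cone obtained by dropping $Ze=e$ and $\mathrm{Tr}(Z)=k$ from the relaxation. The average of all partition matrices is
$$\frac{(k-1)I+(n-k)ee^T/n}{n-1}.$$
It is feasible and positive definite, and all constraints other than $Z\succeq0$ are linear. Hence there are Lagrange multipliers $\alpha\in\mathbf R^n$ and $\mu\in\mathbf R$ such that
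$$Q(Z)=f(Z)-\alpha^TZe+\mu\,\mathrm{Tr}(Z)$$
is nonnegative on $\mathcal K$ and vanishes at $Z(\mathcal S)$.

For a set $T$, the matrix $Z_T=1_T1_T^T$ lies in $\mathcal K$. Therefore
$$Q(Z_T)=|T|\big(\mathrm{cost}(T)-\alpha(T)+\mu\big)\ge0,$$
with equality for each cluster. Applying this to the two parts of a split cluster shows that $\mu$ is at least the gain from any split. In particular $\mu\ge0$, since $k<n$. Applying it to $S_a\setminus\{i\}$ gives $\alpha_i\ge\|\mathbf y_i\|^2$. For a singleton cluster the same bound follows from $\alpha_i=\mu$.

Hence $\beta_{ib}:=\|\mathbf s_i-\mathbf c_b\|^2-\alpha_i\le M_{ib}$. For $A$ disjoint from $S_b$, the formula for the shift of a centroid gives
$$Q(Z_{S_b\cup A})=(n_b+|A|)\sum_{i\in A}\beta_{ib}-\Big\|\sum_{i\in A}(\mathbf s_i-\mathbf c_b)\Big\|^2.\tag{13}$$

(a) Let $Z^Y$ be the symmetric matrix equal to $1$ on $S_b\times S_b$, to $x_i$ on $\{i\}\times S_b$ for $i\in J$, to $Y$ on $J\times J$, and to zero elsewhere.

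To check (2), consider a star with $r$ leaves in $S_b$ and a set $A$ of leaves in $J$. For a center in $S_b$, the inequality follows from
$$r+x(A)\le1+\tbinom r2+r\,x(A).$$
For a center $i\in J$ and $r=0$, it is a star inequality of $Y$. For $i\in J$ and $r\ge1$, it follows from $(r-1)x_i\le\binom r2$ and $Y_{ij}\le x_j$. Other centers are trivial. Moreover $Y\succeq xx^T$ implies $Z^Y\succeq0$. Thus $Z^Y\in\mathcal K$.

The map $Y\mapsto Z^Y$ is affine, and the matrices $1_A1_A^T$ with $A\subseteq J$ affinely span all symmetric matrices on $J$. So (13) extends to
$$0\le Q(Z^Y)=\sum_{i\in J}\beta_{ib}\Big(n_bx_i+\sum_jY_{ij}\Big)-\sum_{i,j}Y_{ij}\langle\mathbf s_i-\mathbf c_b,\mathbf s_j-\mathbf c_b\rangle.$$
Now use $\beta_{ib}\le M_{ib}$ and $0\le Y_{ij}\le x_i$.

(b) Consider
$$Z'=\sum_aZ_{S_a}+\sum_{b\in B}Z_{S_b\cup\{i\}}-\tfrac12Z_{\{i\}}.$$
This matrix is nonnegative. It is positive semidefinite because $\frac12(u-v)(u-v)^T\preceq uu^T+vv^T$.

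Among stars with distinct indices, only those centered at $i$ are affected by the subtraction. Exactly $t+1$ of the sets in the two sums contain $i$, and they are otherwise disjoint. A star with at most $t$ leaves misses one of them, and that set supplies slack $1$. Thus $Z'\in\mathcal K$.

By (13), $Q(Z_{S_b\cup\{i\}})=n_b\beta_{ib}-\alpha_i$. Also $Q(Z_{\{i\}})=\mu-\alpha_i$. Since $\alpha_i\ge0$, the inequality $Q(Z')\ge0$ gives $\mu\le2\sum_{b\in B}n_bM_{ib}$. ∎

### 3.2 The constructions

The next lemma places a given system of vectors close to the bisector between two large clusters.

**Lemma 3.2** *Let $\mathbf v_i\in\mathbf R^{d-1}$ and $w_i>0$, for $i\in J$, satisfy $\|\mathbf v(A)\|^2\le w(A)$ for all $A\subseteq J$. Suppose that a test matrix $Y$ satisfies*
$$\sum_{i,j}Y_{ij}\langle\mathbf v_i,\mathbf v_j\rangle>8\Gamma\sum_ix_iw_i.\tag{14}$$
*Then for every $k\ge2$ there is a $\Gamma$-regular partition $\mathcal S$ of a data set in $\mathbf R^d$ such that $Z(\mathcal S)$ is optimal for no $\mathrm{LP}_t$. If $Y$ is a semidefinite test matrix, then $Z(\mathcal S)$ is optimal for no $\mathrm{SDP}_t$.*

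**Proof:** Let $\nu$ be a unit vector orthogonal to $\mathbf R^{d-1}$. Choose $\Delta>0$ with $|J|^2\Delta^2\le\min_iw_i$, and put
$$\mathbf c_1=0,\qquad\mathbf c_2=\Delta\nu,\qquad\mathbf c_b=-b\Delta\nu\quad(b\ge3).$$
For $b\ge2$, let $S_b$ consist of $N$ copies of $\mathbf c_b$. The cluster $S_1$ contains the points
$$\mathbf s_i=\mathbf v_i+\Big(\frac\Delta2-\frac{2\Gamma w_i}{N\Delta}\Big)\nu\qquad(i\in J).$$
It also contains $N-|J|$ equal filler points, placed so that its centroid is $0$.

For large $N$, the boundary points are exactly those of $J$, and R.1 and R.2 hold. The prices are $\omega_i=NM_{i2}=4\Gamma w_i$ on $J$, and $\lambda=N\Delta^2/2$ elsewhere.

For nonempty $A\subseteq J$,
$$\|\mathbf y(A)\|^2\le w(A)+|J|^2\Delta^2\le2w(A)=\omega(A)/(2\Gamma).$$
The sum of any set of filler points stays bounded as $N$ grows, while $\lambda\to\infty$. So the same bound holds for such sets when $N$ is large. Combining the two bounds proves R.3.

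Finally, $\langle\mathbf s_i-\mathbf c_2,\mathbf s_j-\mathbf c_2\rangle\ge\langle\mathbf v_i,\mathbf v_j\rangle$ on $J$. Hence (14) violates the condition of Lemma 3.1(a). ∎

**Theorem 3.3** *There is an absolute constant $c>0$ such that the following hold for every $k\ge2$, with a suitable $d_0(k)$.*

*(a) For $d\ge d_0(k)$, some data set in $\mathbf R^d$ has a $(c\sqrt d/k)$-stable partition, yet no $\mathrm{LP}_t$ is tight.*

*(b) For $d\ge d_0(k)$, some data set in $\mathbf R^d$ has a $(c(\log d)/k)$-stable partition, yet no $\mathrm{SDP}_t$ is tight.*

*(c) For every $\gamma\ge0$, some data set in $\mathbf R^2$ has a $\gamma$-stable partition, yet $\mathrm{SDP}_{k-1}$ is not tight. In particular, neither $\mathrm{LP}_{k-1}$ nor the standard SDP is tight.*

**Proof:** A stable partition is optimal, so a relaxation is not tight when $Z(\mathcal S)$ is not optimal for it. Put $q=d-1$. By Corollary 2.5, parts (a) and (b) follow if we can apply Lemma 3.2 with $\Gamma$ of order $\sqrt q$ and $\log q$, respectively.

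**(a)** Let $\mathbf v_i$ range over $\{\pm1\}^q$. Since $\sum_i\mathbf v_i\mathbf v_i^T=|J|I$, we have $\|\mathbf v(A)\|^2\le|A||J|$. So we may take $w_i=|J|$. Put $\theta=1/|J|$ and
$$Y_{ii}=\theta,\qquad Y_{ij}=\theta\Big(\frac12+\frac16\,\mathrm{sign}\langle\mathbf v_i,\mathbf v_j\rangle\Big)\quad(i\ne j).$$
This is a test matrix, because $2r/3\le1+r(r-1)/6$ for all integers $r$.

By comparison of second and fourth moments, the mean of $|\langle\mathbf v_i,\mathbf v_j\rangle|$ is at least $\sqrt{q/3}$. So the left side of (14) is at least $\theta|J|^2\sqrt{q/3}/6$. The right side is $8\Gamma\theta|J|^2$. Thus $\Gamma=\sqrt q/100$ works.

**(b)** We use logarithmically many scales. For large $q$, put
$$\eta=q^{-1/4},\qquad m=\lfloor\tfrac14\log_2q\rfloor-3,\qquad L=q^5.$$
Draw $m$ families $J_1,\dots,J_m$, each consisting of $L$ independent uniform vectors $\mathbf u_i\in\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality and a union bound, with positive probability:

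- $|\langle\mathbf u_i,\mathbf u_j\rangle|\le\eta$ for all $i\ne j$;
- in each family, the average of every product of four coordinates is within $q^{-4}$ of its expectation.

Fix such vectors. For each unit vector $\mathbf a$,
$$\frac1L\sum_{i\in J_l}\langle\mathbf u_i,\mathbf a\rangle^4\le\frac3{q^2}+\frac{\|\mathbf a\|_1^4}{q^4}\le\frac4{q^2}.$$
By Hölder's inequality, the sum of any $pL$ vectors of one family has norm at most $\sqrt{2/q}\,Lp^{3/4}$.

Let $J=\bigcup_lJ_l$. For $i\in J_l$ set $\mathbf v_i=2^l\mathbf u_i$ and $w_i=72\cdot4^lL/q$. Given $A\subseteq J$, write $p_l=|A\cap J_l|/L$ and $\sigma^2=\sum_l4^lp_l$. Then $p_l\le\min(1,\sigma^2/4^l)$, so
$$\sum_l2^lp_l^{3/4}\le\sum_{2^l\le\sigma}2^l+\sigma^{3/2}\sum_{2^l>\sigma}2^{-l/2}\le6\sigma.$$
It follows that $\|\mathbf v(A)\|^2\le72L^2\sigma^2/q=w(A)$, as required.

Now put $\theta=1/(2mL)$ and $x_i=4^{-l}\theta$ for $i\in J_l$. Define $Y_{ij}=\sqrt{x_ix_j}\,B_{ij}$, where
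$$B_{ii}=1,\qquad B_{ij}=\tfrac14\big(\langle\mathbf u_i,\mathbf u_j\rangle+2\eta\big)\in[\eta/4,\eta]\quad(i\ne j).$$
If $U$ is the Gram matrix of the $\mathbf u_i$, then $B\succeq\frac14U+\frac12I$. Since $\sum x_i\le\frac12$, we get $Y\succeq\frac12\mathrm{diag}(x)\succeq xx^T$.

To check (2), take a center $i$ and distinct leaves $j\neq i$, and put $s=\sum_j\sqrt{x_j}$. The left side is at most $\eta s\sqrt{x_i}$.

- If $s\le2\sqrt\theta$, this is at most $2^{m+1}\eta x_i\le x_i$.
- Otherwise $\sum_jx_j\le s\sqrt\theta\le s^2/2$. The right side of (2) is then at least $x_i+\eta s^2/16\ge\frac12\sqrt\eta\,s\sqrt{x_i}\ge\eta s\sqrt{x_i}$.

So $Y$ is a semidefinite test matrix. The left side of (14) equals
$$\theta\langle B,U\rangle\ge\frac\theta4\langle U,U\rangle\ge\frac{\theta(mL)^2}{4q},$$
since $U$ has trace $mL$ and rank at most $q$. The right side is $576\,\Gamma\theta mL^2/q$. Thus $\Gamma=m/2400$ works.

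**(c)** Let $\Gamma=40k(\gamma+1)$. Place $\mathbf c_1,\dots,\mathbf c_k$ at equal spacing on the unit circle, and let $\Delta$ be their minimum distance. Each cluster has $N$ points, where $N$ is large and even.

- $S_1$ contains the point $\mathbf s_1=\Gamma\mathbf c_1/(N\Delta^2)$, together with $N-1$ equal points that make its centroid $\mathbf c_1$.
- $S_2$ has $N/2$ points at each of $(1\pm r)\mathbf c_2$, where $r^2=\Delta^2/(2\Gamma)$.
- Every other $S_b$ consists of $N$ copies of $\mathbf c_b$.

The margins of $\mathbf s_1$ are $\Gamma\Delta_{1b}^2/(N\Delta^2)$. For large $N$ it is the only boundary point. Its price is $\Gamma$, and all other prices equal $\lambda=N\Delta^2/2$. So R.1 and R.2 hold.

For nonempty $A\subseteq S_1$ we have $\|\mathbf y(A)\|^2\le1\le\omega(A)/\Gamma$. For $A\subseteq S_2$ we have $\|\mathbf y(A)\|^2\le r^2N|A|=\omega(A)/\Gamma$. Hence the partition is $\Gamma$-regular, and it is $\gamma$-stable by Corollary 2.5.

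Splitting $S_2$ gains $Nr^2$. If $\mathrm{SDP}_{k-1}$ were tight, Lemma 3.1(b) applied to $\mathbf s_1$ would bound this gain by $8k\Gamma/\Delta^2$. This is false for large $N$. ∎

## 4 Relations to Other Clustering Conditions

Bilu and Linial [6] call an instance stable if its optimum survives all bounded multiplicative perturbations. The plan of deducing integrality of a relaxation from stability is due to Makarychev, Makarychev and Vijayaraghavan [15], who treated cut problems. Perturbation-resilient clustering instances are solved by combinatorial methods in [2].

Our hypothesis is weaker than Bilu–Linial stability of the pairwise form of MSSC. Suppose that $\mathcal S$ stays optimal whenever each squared distance in $f(Z)$ is multiplied by a factor in $[1,1+\gamma]$. Multiply the distances within clusters of $\mathcal S$ by $1+\gamma$, and leave the others unchanged. Passing from these values to the squared distances of the points $(\mathbf s_i,\sqrt\gamma\,\mathbf y_i)$ only increases values between different clusters, which preserves the optimality of $\mathcal S$. Hence $\mathcal S$ is $\gamma$-stable.

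The converse fails. In the example of Theorem 3.3(c), multiply the squared distances from $\mathbf s_1$ to its own cluster by any fixed factor greater than one. For large $N$, it then pays to move $\mathbf s_1$.

Proximity conditions bound the smallest margin from below, whereas R.3 limits how quickly small margins accumulate. For example, suppose that the residuals in a cluster have norm at most $R$, and that its $j$-th smallest price is at least $2\Gamma R^2j$. Then R.3 holds for that cluster. For balanced clusters, this permits a $j$-th smallest margin of order $j/n$, which is the spacing of points spread with positive density right up to a bisector. A population condition of this kind was used by Levrard [12] to prove statistical rates. When all margins are large, the condition of [13] has better constants than ours and needs only the standard SDP.

Finally, Peng and Xia also consider maximizing $\mathrm{Tr}(WZ)$ for a general affinity matrix $W$. If $W\succeq0$, this is MSSC for points with Gram matrix $W$. Theorem 2.4 then applies with $d=\mathrm{rank}(W)\le n$. In particular, $\mathrm{SDP}_*$ solves kernel K-means exactly whenever the optimum is $4000k^2\log_2(2n)$-stable in the feature space.

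## 5 Conclusions

For fixed $k$, the stability needed to guarantee an exact solution of the 0-1 SDP model is $\Theta(\sqrt d)$ for $\mathrm{LP}_k$ and $\Theta(\log d)$ for $\mathrm{SDP}_k$. For the standard SDP no finite amount suffices. The two kinds of constraints play different roles: the star inequalities handle points near the boundaries, and semidefiniteness reduces the dependence on the dimension.

Several questions remain. First, our upper and lower bounds differ by a factor of order $k^3$. Lemma 2.2 does not depend on $k$, and we do not know whether a stability bound depending only on $d$ suffices for $\mathrm{LP}_k$. Secondly, Theorem 3.3(b) does not cover lifted relaxations such as $\mathrm{SDP}_*$, so a dimension-free bound may be possible for them. Lastly, we were unable to decide whether $\mathrm{LP}_2$ is tight for every two-cluster instance in the plane, with no stability assumption.
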